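\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\avg}{avg}

\title{Bandit Convex Optimization:\\ A Short Proof of $\sqrt{T}$ Regret in One Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bubeck, Dekel, Koren and Peres showed that adversarial bandit convex
optimization on an interval has regret $O(\sqrt{T}\log T)$. We give a short
proof of their theorem, by a direct reduction to the classical \textsc{Exp4}
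algorithm with $O(\sqrt T)$ experts and $O(\log T)$ arms per round. The
reduction consists of rounding distances down to powers of two. A separate
argument, given in an appendix, improves the bound to $O(\sqrt{T\log T})$.
\end{abstract}

\section{Introduction}

Bandit convex optimization is a repeated game between a player and an
adversary. In its one-dimensional form, the adversary secretly fixes convex
loss functions $f_1,\ldots,f_T:[0,1]\to[0,1]$. In round $t$ the player picks a
point $X_t\in[0,1]$, possibly at random, pays $f_t(X_t)$, and learns only this
number. She aims to control her \emph{expected regret},
$$
  R_T ~=~ \E\sum_{t=1}^T f_t(X_t) ~-~ \inf_{x\in[0,1]}\sum_{t=1}^T f_t(x)~.
$$

The study of this game began with \citet{Kle04} and \citet{FKM05}. For ten
years the upper bounds exceeded the $\Omega(\sqrt T)$ lower bound
\citep{DHK08} by a power of $T$. \citet{BDKP15} then proved that
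$R_T=O(\sqrt T\log T)$ is achievable, by combining minimax duality, an
information-theoretic analysis of modified Thompson Sampling, and a
local-to-global inequality for convex functions. Bounds of order
$\widetilde O(\sqrt T)$ in every dimension followed \citep{BE16,HL16,BEL17},
and the dependence on the dimension is still being improved \citep{BJLR26}.
The simplest earlier proof we know in one dimension is the kernel argument of
\citet[Sections~2 and~3]{BEL17}. A discretized form of it appears in
\citet[Section~8.2]{Lat24}.

We show that the theorem of \citet{BDKP15} follows in a few lines from the
standard guarantee of \textsc{Exp4}, the algorithm of \citet{ACFS02} for
bandits with expert advice. We prove it in the following explicit form.

\begin{theorem}[main result]\label{thm:main}
For every $T\ge1$ and all convex $f_1,\ldots,f_T:[0,1]\to[0,1]$, the strategy
of Figure~\ref{fig:algo} satisfies $R_T\le(2\log_2T+9)\sqrt T$.
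\end{theorem}

With $N$ experts and $K$ arms, \textsc{Exp4} has regret
$O(\sqrt{TK\log N})$, even if the arms change from round to round. Our experts
are about $\sqrt T$ evenly spaced points of the interval. Let $m$ be their
mean under the current weights. Expert $y$ recommends a lottery between $m$
and one point of the segment from $m$ to $y$, at a distance from $m$ that is a
power of two. All the experts together therefore use only $O(\log T)$ arms. We
set the odds so that the lottery has mean $(m+y)/2$. Convexity then says that
the expert loses at most $\frac12f_t(m)+\frac12f_t(y)$ in expectation, while
the player loses at least $f_t(m)$. Hence the regret against the point $y$ is
at most twice the regret against the expert $y$.

The idea of pulling each point towards the mean, at the price of a factor of
two, is due to \citet{BEL17}, whose kernel spreads $y$ uniformly over the
segment from $m$ to $y$. That kernel is singular at $m$. Their proof truncates
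it, passes to Lipschitz losses in order to control the resulting errors,
bounds a second-moment integral, and checks the regularity of the smoothed
losses for use in continuous exponential weights. Our contribution is the
observation that the segment can be replaced by two points, drawn from a small
set that all experts share. Each of those steps then disappears. The convexity
inequalities hold with no error terms, and it only remains to count the arms.
Two other precedents should be mentioned. \citet{BE16} explore at dyadic
scales around a center, within a Bayesian analysis. \citet{HL16} also call a
finite-armed bandit algorithm, inside a scheme of shrinking domains and
restarts.

Section~\ref{sec:experts} recalls two standard tools, with proofs.
Section~\ref{sec:halfway} constructs the lotteries, and Section~\ref{sec:algo}
completes the proof of Theorem~\ref{thm:main}. Section~\ref{sec:conc} lists
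some questions. Appendix~\ref{sec:sharper}, which is not needed for
Theorem~\ref{thm:main}, uses a different strategy to obtain
$R_T=O(\sqrt{T\log T})$, a bound that to our knowledge is new.

\section{From Convex Bandits to Expert Advice}\label{sec:experts}

Fix the losses, and write $F=\sum_{t=1}^Tf_t$ and
$L=\E\sum_{t=1}^Tf_t(X_t)$, so that $R_T=L-\inf F$. We denote by
$\ip{\xi}{f}$ the expectation of a function $f$ under a distribution $\xi$.
Against fixed losses, each of our strategies has finitely many possible runs,
so expectations over the game are finite sums.

\subsection{A Grid of Experts}

Let $k=\lceil\frac12\log_2T\rceil$ and $N=2^k\ge\sqrt T$. The experts are the
points of the grid
$$
  \Y ~=~ \big\{(i-\tfrac12)/N ~:~ i=1,\ldots,N\big\}~.
$$
Such a grid is fine enough for bounded convex functions
\citep[cf.][]{FKM05}.

\begin{lemma}\label{lem:grid}
For every $x\in[0,1]$ there is $y\in\Y$ with $F(y)\le F(x)+2T/N$.
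\end{lemma}

\begin{proof}
By symmetry assume $x\le\frac12$, and take $y\in\Y$ with $x\le y\le x+1/N$.
Since $F$ is convex with values in $[0,T]$, we have
$F(y)-F(x)\le\frac{y-x}{1-x}\,(F(1)-F(x))\le2T/N$.
\end{proof}

\subsection{Regret Analysis of Exp4}

In round $t$, each expert $y\in\Y$ offers as \emph{advice} a finitely
supported distribution $\xi_{t,y}$ on $[0,1]$, which may be any function of
the earlier rounds. The \emph{arms} of the round are the points in the union
of these supports. Given $\eta>0$ and initial weights $w_1\equiv1$,
\textsc{Exp4} sets
\begin{equation}\label{eq:play}
  W_t=\sum_{y\in\Y}w_t(y)~,\qquad
  p_t=\frac{w_t}{W_t}~,\qquad
  q_t=\sum_{y\in\Y}p_t(y)\,\xi_{t,y}~,
\end{equation}
plays $X_t\sim q_t$, and updates
\begin{equation}\label{eq:update}
  \ell_t(y)=\frac{\xi_{t,y}(X_t)}{q_t(X_t)}\,f_t(X_t)~,\qquad
  w_{t+1}(y)=w_t(y)\,e^{-\eta\ell_t(y)}~.
\end{equation}
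We include the usual analysis \citep[Chapter~4]{BC12}, to make clear that it
allows both the arms and the advice to depend on $p_t$.

\begin{lemma}\label{lem:exp4}
If every round has at most $K$ arms, then for all $y\in\Y$,
$$
  L-\E\sum_{t=1}^T\ip{\xi_{t,y}}{f_t} ~\le~ \frac{\log N}{\eta}+\frac{\eta KT}{2}~.
$$
\end{lemma}

\begin{proof}
We have $\ip{p_t}{\ell_t}=f_t(X_t)\le1$ and $0\le\ell_t\le1/q_t(X_t)$, so
$\ip{p_t}{\ell_t^2}\le1/q_t(X_t)$. Since $\log z\le z-1$, and
$e^{-z}\le1-z+z^2/2$ for $z\ge0$,
$$
  \log\frac{W_{t+1}}{W_t} ~=~ \log\ip{p_t}{e^{-\eta\ell_t}}
  ~\le~ -\eta f_t(X_t)+\frac{\eta^2}{2q_t(X_t)}~.
$$
Sum over $t$ and use $W_1=N$ and $W_{T+1}\ge w_{T+1}(y)$ to get
$$
  \sum_{t=1}^T\big(f_t(X_t)-\ell_t(y)\big)
  ~\le~ \frac{\log N}{\eta}+\frac\eta2\sum_{t=1}^T\frac1{q_t(X_t)}~.
$$
The weights are positive, so the support of $q_t$ is exactly the set of arms.
Given the past, the expectation of $\ell_t(y)$ is therefore
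$\ip{\xi_{t,y}}{f_t}$, and that of $1/q_t(X_t)$ is the number of arms.
\end{proof}

\section{Leveraging Convexity: The Halfway Lemma}\label{sec:halfway}

If every expert recommended its own location, there would be $N$ arms. To make
the experts share arms, we round their distances from a common center down to
powers of two. Rounding shrinks different distances by different factors, and
a coin toss makes all the factors equal to $\frac12$ on average.

Fix a center $m\in[0,1]$. For a grid point $y\ne m$, let $\delta$ be the
integer power of two with $\delta\le|y-m|<2\delta$, and let $a$ be the point
at distance $\delta$ from $m$ in the direction of $y$. Define the lottery
\begin{equation}\label{eq:lottery}
  \xi^m_y ~=~
  \begin{cases}
    a & \text{with probability } \theta=|y-m|/(2\delta)~,\\
    m & \text{with probability } 1-\theta~.
  \end{cases}
\end{equation}
If $y=m$, let $\xi^m_y$ be the point mass at $m$.

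\begin{lemma}[Halfway lemma]\label{lem:halfway}
For every $m\in[0,1]$, the lotteries $(\xi^m_y)_{y\in\Y}$ satisfy:
\begin{enumerate}[label=(\roman*),nosep]
\item the mean of $\xi^m_y$ is $\frac12(m+y)$;
\item $\ip{\xi^m_y}{f}\le\frac12f(m)+\frac12f(y)$ for every convex
  $f:[0,1]\to\reals$;
\item the union of their supports has at most $2k+3$ points.
\end{enumerate}
\end{lemma}

\begin{proof}
The first two claims are trivial if $y=m$. Otherwise
$\theta(a-m)=\frac12(y-m)$, which is~(i). Since $a$ lies between $m$ and $y$,
convexity gives $f(a)-f(m)\le\frac{\delta}{|y-m|}(f(y)-f(m))$. Multiplying by
$\theta$ and adding $f(m)$ yields~(ii).

For (iii), consider one side of $m$. At most one grid point on that side is
closer to $m$ than $2^{-k}$. All the others have $2^{-k}\le|y-m|<1$, and so
$\delta\in\{2^{-1},\ldots,2^{-k}\}$. Thus each side contributes at most $k+1$
points, and $m$ itself is one more.
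\end{proof}

\section{Algorithm for Adversarial Convex Bandits}\label{sec:algo}

Our strategy, shown in Figure~\ref{fig:algo}, is \textsc{Exp4} with the
lotteries centered at the mean of its own weights.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
\smallskip
\textbf{Input:} horizon $T$.

\smallskip
Let $\eta=1/\sqrt T$, and give weight $w_1(y)=1$ to each point $y$ of the grid $\Y$.

\smallskip
\textbf{For} $t=1,\ldots,T$:
\begin{enumerate}[nosep]
\item Normalize $w_t$ to a distribution $p_t$ and compute its mean
  $m_t=\sum_y p_t(y)\,y$.
\item Let the advice $\xi_{t,y}$ be the lottery $\xi^{m_t}_y$ of \eqref{eq:lottery}.
\item Play $X_t\sim q_t$ as in \eqref{eq:play}, observe $f_t(X_t)$, and update
  the weights by \eqref{eq:update}.
\end{enumerate}
\smallskip
\end{minipage}}
\caption{\textsc{Exp4} with halfway advice.}\label{fig:algo}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
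By Lemma~\ref{lem:halfway}(i), the mean of $q_t$ is
$\sum_yp_t(y)\frac12(m_t+y)=m_t$. Jensen's inequality gives
$f_t(m_t)\le\ip{q_t}{f_t}$, so by Lemma~\ref{lem:halfway}(ii), for every
$y\in\Y$,
$$
  \E\sum_{t=1}^T\ip{\xi_{t,y}}{f_t}
  ~\le~ \E\sum_{t=1}^T\Big(\tfrac12\ip{q_t}{f_t}+\tfrac12f_t(y)\Big)
  ~=~ \tfrac12L+\tfrac12F(y)~.
$$
By Lemma~\ref{lem:halfway}(iii) we may apply Lemma~\ref{lem:exp4} with
$K=2k+3$, and we obtain
$$
  L-F(y) ~\le~ \frac{2\log N}{\eta}+\eta KT ~\le~ (4k+3)\sqrt T~.
$$
Lemma~\ref{lem:grid} now gives $R_T\le(4k+5)\sqrt T$, and
$k\le\frac12\log_2T+1$.
\end{proof}

\section{Discussion and Open Problems}\label{sec:conc}

The proof accounts for the rate $\sqrt T\log T$ as $\sqrt{TK\log N}$: one
logarithm counts the scales, and the other pays for locating the best grid
point. Appendix~\ref{sec:sharper} removes the first with a less standard
strategy. We do not know whether the second can be removed too, that is,
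whether the minimax regret is $\Theta(\sqrt T)$.

The reduction relies on there being only two directions out of $m$. In higher
dimensions, segments that leave $m$ in different directions have no other
point in common, so lotteries on them cannot share arms. It would be
interesting to find another kind of advice that gives an equally direct
reduction in the plane.

\appendix

\section{Sharper Upper Bound in One Dimension}\label{sec:sharper}

This appendix proves an additional result. It shares only notation with the
proof above.

\begin{theorem}\label{thm:sharper}
For every $T\ge1$ there is a strategy that satisfies
$R_T\le1+500\sqrt{T\log(eT)}$ for all convex
$f_1,\ldots,f_T:[0,1]\to[0,1]$.
\end{theorem}

The strategy uses three equally likely arms per round and extrapolates the
loss linearly from them. The resulting estimates are large far from the arms.
We absorb them into a V-shaped term in the exponent of the weights, which is
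optimized anew in each round. Three-point probes of a convex function appear
in the stochastic algorithm of \citet{AFHKR11}. Our V-shaped term is similar
in spirit to the quadratic bonuses of \citet{FHLM24}, and is built from the
quantile losses of \citet{KB78}.

Let $p$ be a probability density on $[0,1]$, let $Y\sim p$, and set
\begin{equation}\label{eq:three}
  m=\E_pY~,\qquad r=\tfrac13\E_p|Y-m|>0~,\qquad A=\{m-r,\,m,\,m+r\}~.
\end{equation}
Since $\frac32r=\E_p(m-Y)_+=\E_p(Y-m)_+$, we have
$\frac32r\le\min\{m,1-m\}$, and so $A\subset[0,1]$. For a function $g$ defined
on $A$, let $Ig:\reals\to\reals$ be the function that agrees with $g$ on $A$
and is affine on each of $(-\infty,m]$ and $[m,\infty)$. The map
$g\mapsto Ig$ is linear.

\begin{lemma}\label{lem:three}
For every convex $f:[0,1]\to\reals$ and every $y\in[0,1]$,
$$
  \frac13\sum_{a\in A}f(a)-f(y) ~\le~ \ip{p}{If}-If(y)~.
$$
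\end{lemma}

\begin{proof}
Adding an affine function $h$ to $f$ adds $h(m)-h(y)$ to both sides. We may
thus assume that $f(m)=0$ and $f(m\pm r)=c\ge0$. Then $If(y)=c|y-m|/r$ and
$\ip{p}{If}=3c$. If $|y-m|\ge r$, convexity gives $f(y)\ge If(y)$. If
$|y-m|<r$, it gives $f(y)\ge-f(2m-y)\ge-c\ge If(y)-2c$. In both cases the
left-hand side is at most $\frac23c+2c-If(y)\le3c-If(y)$.
\end{proof}

Let $u_1(z)=\max\{2z,-z\}$ and $u_2(z)=\max\{z,-2z\}$, so that
$|z|\le u_i(z)\le2|z|$. For a continuous function $\Phi:[0,1]\to\reals$,
define the potential
\begin{equation}\label{eq:Z}
  Z(\Phi) ~=~ \min_{\kappa\in\reals,~\lambda_1,\lambda_2>0}~
  \frac1{\lambda_1\lambda_2}\int_0^1
  \exp\big(\lambda_1u_1(y-\kappa)+\lambda_2u_2(y-\kappa)-\Phi(y)\big)\,dy~.
\end{equation}
The choice $\kappa=\frac12$, $\lambda_1=\lambda_2=1$ shows that
$Z(0)\le e^{3/2}$. We write $\avg_J$ for the average of a function over an
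interval $J$.

\begin{lemma}\label{lem:lower}
The minimum in \eqref{eq:Z} is attained, and every interval
$J\subseteq[0,1]$ of length $|J|>0$ satisfies
$Z(\Phi)\ge\frac1{16}|J|^3\exp(-\avg_J\Phi)$.
\end{lemma}

\begin{proof}
Let $D=\avg_J|\cdot-\kappa|$, so that $D\ge|J|/4$. Restrict the integral to
$J$ and apply Jensen's inequality. The objective in \eqref{eq:Z} is then at
least
$$
  |J|\,\exp(-\avg_J\Phi)\cdot
  \frac{e^{\lambda_1D}}{\lambda_1}\cdot\frac{e^{\lambda_2D}}{\lambda_2}~.
$$
Each of the last two factors is at least $D$, which proves the inequality. The
same display shows that the objective tends to infinity when
$|\kappa|\to\infty$ or when some $\lambda_i$ tends to $0$ or $\infty$. Being
continuous, it has a minimizer.
\end{proof}

For each $\Phi$ fix a minimizer, say the lexicographically first, and let
$p_\Phi$ be the density on $[0,1]$ proportional to the corresponding integrand
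in \eqref{eq:Z}.

\begin{lemma}\label{lem:step}
Let $p=p_\Phi$, and define $m,r,A$ and $I$ from $p$ as above. If
$0<\eta\le\frac1{30}$ and $s=Ig$ for some $g:A\to[0,\eta]$, then
$$
  Z\big(\Phi+s-\ip{p}{s}\big) ~\le~ e^{500\eta^2}Z(\Phi)~.
$$
\end{lemma}

\begin{proof}
Let $(\kappa,\lambda_1,\lambda_2)$ be the chosen minimizer. The integrand is
locally Lipschitz in the parameters, uniformly in $y$, and is differentiable
in them for $y\ne\kappa$. We may therefore differentiate under the integral.
The first-order conditions are
\begin{equation}\label{eq:foc}
  \lambda_i\,\E_pu_i(Y-\kappa)=1\quad(i=1,2)~,\qquad
  (2\lambda_1+\lambda_2)\Pr_p(Y>\kappa)=(\lambda_1+2\lambda_2)\Pr_p(Y<\kappa)~.
\end{equation}
By the last condition, each side of $\kappa$ has probability at least
$\frac13$. Since $\E_p(Y-m)_+=\E_p(m-Y)_+=\frac32r$, it follows that
$$
  |\kappa-m|\le\tfrac92r~,
  \qquad\text{and hence}\qquad
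  1/\lambda_i\le2\,\E_p|Y-\kappa|\le2\big(3r+\tfrac92r\big)=15r~.
$$

The left and right slopes $b_-,b_+$ of $s$ are at most $\eta/r$ in absolute
value. Move the corner of $s$ from $m$ to $\kappa$, and expand the result in
$u_1$ and $u_2$:
$$
  s(y+m-\kappa)=s(m)+c_1u_1(y-\kappa)+c_2u_2(y-\kappa)~,
  \qquad c_1=\frac{2b_++b_-}{3}~,\quad c_2=-\frac{b_++2b_-}{3}~.
$$
The ratios $\eps_i=c_i/\lambda_i$ satisfy $|\eps_i|\le15\eta\le\frac12$. The
remainder $h(y)=s(y)-s(y+m-\kappa)$ satisfies $|h|\le\frac92\eta$. By
\eqref{eq:foc},
$$
  s(y)-\ip{p}{s} ~=~ \sum_{i=1}^2\big(c_iu_i(y-\kappa)-\eps_i\big)+h(y)-\ip{p}{h}~.
$$
Now evaluate the objective for $\Phi+s-\ip{p}{s}$ at the admissible point
$(\kappa,\lambda_1+c_1,\lambda_2+c_2)$. The terms $c_iu_i$ cancel, which
leaves
$$
  \frac{Z(\Phi+s-\ip{p}{s})}{Z(\Phi)}
  ~\le~ \frac{e^{\eps_1}}{1+\eps_1}\cdot\frac{e^{\eps_2}}{1+\eps_2}\cdot
  \E_p\,e^{\ip{p}{h}-h(Y)}
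  ~\le~ \exp\Big(2(15\eta)^2+\tfrac12\big(\tfrac92\eta\big)^2\Big)
  ~\le~ e^{500\eta^2}~.
$$
The second inequality uses $\eps-\log(1+\eps)\le\eps^2$ for
$|\eps|\le\frac12$, and the lemma of \citet{Hoe63}: if $|U|\le b$, then
$\E e^{U-\E U}\le e^{b^2/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharper}]
Let $\Lambda=\log(eT)$ and $\eta=\frac1{30}\sqrt{\Lambda/T}\le\frac1{30}$, and
start from $\Phi_1=0$. In round $t$, let $p_t=p_{\Phi_t}$, and define $A_t$
and $I_t$ from $p_t$. Play $X_t$ uniformly at random in $A_t$. Let
$g_t:A_t\to[0,\eta]$ equal $\eta f_t(X_t)$ at $X_t$ and zero at the other two
points, and set
$$
  \Phi_{t+1} ~=~ \Phi_t+I_tg_t-\ip{p_t}{I_tg_t}~.
$$
Given the past, the expectation of $I_tg_t$ is $\frac\eta3I_tf_t$. Summing
Lemma~\ref{lem:three} over the rounds therefore gives
\begin{equation}\label{eq:sum}
  \tfrac\eta3\big(L-F(y)\big) ~\le~ -\E\,\Phi_{T+1}(y)
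  \qquad\text{for all }y\in[0,1]~.
\end{equation}
Fix $x\in[0,1]$ and let $J=(1-\frac1T)x+\frac1T[0,1]$. By convexity,
$F\le F(x)+1$ on $J$. Lemmas~\ref{lem:lower} and~\ref{lem:step} show that, in
every run,
$$
  -\avg_J\Phi_{T+1} ~\le~ \log(16T^3)+\log Z(\Phi_{T+1})
  ~\le~ \log(16T^3)+\tfrac32+500\eta^2T ~\le~ \tfrac{50}9\Lambda~.
$$
Averaging \eqref{eq:sum} over $J$, we conclude that
$L-F(x)\le1+\frac3\eta\cdot\frac{50}9\Lambda=1+500\sqrt{T\Lambda}$.
\end{proof}

\end{document}
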